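# Normal forms of the state constrained maximum principle under constraint qualifications of variational type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with a fixed initial state, a free final state and a pathwise inequality constraint. The dynamics are measurable in time and Lipschitz in the state. We prove that the maximum principle holds in normal form under constraint qualifications that involve solutions of the linearized system instead of individual velocities. No boundedness or convexity of the velocity sets is assumed. In particular, it suffices to have uniformly inward directions on sets of positive measure that accumulate, from the appropriate side, at each contact time. For triangular systems the result covers constraints of any order $r$, with a constraint measure that may be infinite near the initial time but has a finite moment of order $r-1$. For a continuously differentiable constraint with nonzero gradient, we characterize the processes whose normality is stable under small perturbations of the velocities, and show that all of them satisfy our qualifications.

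*Keywords:* Optimal control; Maximum principle; State constraints; Normality; Degeneracy; Nonsmooth analysis

## 1. Introduction

This paper concerns the maximum principle for problems with a pathwise inequality constraint. We ask when it holds in normal form, that is, with a positive multiplier $\lambda$ for the cost. Only then do its conditions depend on what is being minimized.

There are two obstacles. If the initial state is on the boundary, a measure concentrated at $t=0$ satisfies the maximum principle along every admissible process, so one must first show that other, nondegenerate, multipliers exist. One must then show that they have $\lambda>0$. Both steps usually rest on inward pointing conditions [1–4].

Fontes and Lopes [5], building on [4], carried out both steps for nonsmooth, nonconvex problems. They require a bounded, uniformly inward velocity at almost every instant of two intervals, one starting at $0$ and one ending at the last point of the support of the measure. Inward solutions of a linearized system are used to exclude abnormal multipliers in [6–8]. Fontes and Frankowska [9] impose the inward pointing condition only at the instants when the optimal velocity points outward. Lopes, Fontes and de Pinho [10] use an integral condition at the initial time, for convex velocity sets. Conditions of the type in [4,5] are also used in the later works [11,12]. Inward pointing conditions on velocities fail along boundary arcs of higher order constraints, such as a position constraint for a vehicle controlled through its acceleration. These constraints have been studied for smooth data; see [13,14].

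Our main result, Theorem 4.2, weakens both constraint qualifications of [5] and removes the additional Lipschitz hypothesis made there. It has the following consequences.

- Inward directions are needed only on sets of positive measure, however sparse, and only their angle with the constraint normals matters.
- An integral condition at the initial time suffices without convexity.
- Nonsmooth constraints of any order $r$ are covered for triangular systems, even when the trajectory starts on the boundary and stays there. The measure then has a finite moment of order $r-1$, and this cannot be improved.

Theorem 4.5 is a converse. For a smooth constraint with nonzero gradient, our qualifications hold whenever the absence of nondegenerate abnormal multipliers survives small perturbations of the velocities. Example 6.2 shows that this converse fails at corners. Terminal constraints are not treated.

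Sections 2 and 3 fix the notation and recall the maximum principle. Section 4 states the main results, and Section 5 applies them to the calculus of variations. Section 6 compares them with earlier work and gives examples. The proofs are in Sections 7–9.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $\operatorname{co}$ for the convex hull, $N^L$ for the limiting normal cone (the set of limits of proximal normals) and $\partial^L$ for the limiting subdifferential. Gradients and costates are row vectors. The hybrid subdifferential is
$$\partial_x^>h(t,x)=\operatorname{co}\{\lim h_x(t_i,x_i):\ (t_i,x_i)\to(t,x),\ 0<h(t_i,x_i)\to h(t,x)\}.$$
For an integrable matrix function $A$, $\Phi_A(s,t)$ is the transition matrix of $\dot y=Ay$. For integrable $w$ we put
$$y_{A,w}(s)=\int_0^s\Phi_A(s,t)w(t)\,dt.$$

We use standard facts on generalized derivatives and measurable selections from [15,16]. We also use Lyapunov's theorem in the following form [17]. If $\Psi$ is an integrable vector function on a set $T\subset[0,1]$, and $c_1,\dots,c_N\ge0$ are measurable with $\sum c_i\le1$, then there are disjoint measurable sets $T_i\subset T$ with $\int_{T_i}\Psi=\int_Tc_i\Psi$.

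## 3. Context

The problem is
$$(\mathrm{OCP})\quad\begin{cases}\text{Minimize } g(x(1))\ \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega(t)\quad\text{a.e. }t\in[0,1],\\ x(0)=x_0,\\ h(t,x(t))\le0\quad\text{for all }t\in[0,1],\end{cases}$$
where $x:[0,1]\to\mathbb R^n$ is absolutely continuous and $u:[0,1]\to\mathbb R^m$ is measurable. Throughout, $(\bar x,\bar u)$ is a local minimizer with respect to the $W^{1,1}$ norm of $x$. This includes the $L^\infty$ local minimizers of [5]. The standing hypotheses are the usual ones.

**H1** For each $x$, $f(\cdot,x,\cdot)$ is $\mathcal L\times\mathcal B^m$ measurable.

**H2** There are $\delta'>0$ and an $\mathcal L\times\mathcal B^m$ measurable function $k$ such that, for a.e. $t$ and all $u\in\Omega(t)$, $f(t,\cdot,u)$ is Lipschitz of rank $k(t,u)$ on $\bar x(t)+\delta'\mathbb B$. The function $\bar k(t)=k(t,\bar u(t))$ is integrable.

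**H3** $g$ is Lipschitz of rank $K_g$ near $\bar x(1)$.

**H4** $\Omega$ has an $\mathcal L\times\mathcal B^m$ measurable graph.

**H5** $h$ is upper semicontinuous, and $h(t,\cdot)$ is Lipschitz of rank $K_h>0$ for all $t$.

We need the maximum principle on a subinterval $[t_0,1]$, with the initial condition $x(t_0)\in\Sigma$ for a closed set $\Sigma$.

**Theorem 3.1** ([16, Theorem 9.3.1]). *Under H1–H5, a local minimizer of that problem admits $\lambda\ge0$, $p\in W^{1,1}$, a finite measure $\mu\ge0$ on $[t_0,1]$ and a Borel function $\gamma$, with $(\lambda,p,\mu)\neq0$, such that*
$$-\dot p(t)\in\operatorname{co}\partial^L_x\big(q(t)\cdot f(t,\bar x(t),\bar u(t))\big)\quad\text{a.e.},$$
$$p(t_0)\in N^L_\Sigma(\bar x(t_0)),\qquad -q(1)\in\lambda\partial^Lg(\bar x(1)),$$
$$\gamma(t)\in\partial_x^>h(t,\bar x(t))\quad\mu\text{-a.e.},\qquad \operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\},$$
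*and $\bar u(t)$ maximizes $q(t)\cdot f(t,\bar x(t),\cdot)$ over $\Omega(t)$ for a.e. $t$. Here $q(t)=p(t)+\int_{[t_0,t)}\gamma\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[t_0,1]}\gamma\,d\mu$.*

We say that *the normal form holds* if these conditions are satisfied for (OCP) with $\lambda=1$.

**The constraint along $\bar x$.** Put
$$\Gamma_\rho(s)=\bigcup_{|z-\bar x(s)|\le\rho}\partial_x^>h(s,z),\qquad\Gamma(s)=\Gamma_0(s),\qquad I=\{s:\Gamma(s)\ne\emptyset\}.$$
The points of $I$ are the *contact times*. Let $I^*$ be the closure of $I\setminus\{0\}$. Let $\Gamma(0+)$ be the set of limits of sequences $\zeta_j\in\Gamma(s_j)$ with $0<s_j\to0$. It is nonempty exactly when $0\in I^*$.

If $s_j\to s$, $\rho_j\to0$ and $\Gamma_{\rho_j}(s_j)\ni\zeta_j\to\zeta$, then $\zeta\in\Gamma(s)$. This follows from Carathéodory's theorem and a diagonal argument, since upper semicontinuity forces positive values of $h$ to tend to $0$ as the argument tends to $(s,\bar x(s))$. Thus $\Gamma$ has a compact graph, with convex values in $K_h\mathbb B$. Moreover, for $T$ compact and $O$ open,
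$$\Gamma(s)\subset O\ \text{ for all } s\in T\quad\Longrightarrow\quad\Gamma_\rho(s)\subset O\ \text{ for all } s\in T\text{ and all small }\rho.\tag{1}$$

**The dynamics along $\bar x$.** Put
$$\Delta(t,u)=f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t)),\qquad V(t)=\Delta(t,\Omega(t)).$$
Let $J(t)$ be Clarke's generalized Jacobian of $f(t,\cdot,\bar u(t))$ at $\bar x(t)$. A *linearization* is a measurable selection $A$ of $J$. It satisfies $|\Phi_A|\le\Lambda:=\exp\|\bar k\|_{L^1}$.

**Definition 3.2.** A *multiplier* $(\lambda,\mu,\gamma,A,q)$ consists of $\lambda\ge0$, a measure $\mu\ge0$ on $(0,1]$ that is finite on compact sets, a Borel function $\gamma$ with $\gamma(s)\in\Gamma(s)$ $\mu$-a.e., a linearization $A$, and a function $q$ such that
$$-q(1)\in\lambda\partial^Lg(\bar x(1)),\qquad q(t)=q(1)\Phi_A(1,t)-\int_{[t,1]}\gamma(s)\Phi_A(s,t)\,\mu(ds)\quad(0<t<1),\tag{2}$$
$$q(t)\cdot v\le0\quad\text{for all }v\in V(t),\ \text{a.e. }t.\tag{3}$$
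It is *nondegenerate* if $\lambda+\mu(0,1]>0$.

We have $\operatorname{co}\partial^L_x(q\cdot f(t,\bar x(t),\bar u(t)))=qJ(t)$ by [15, Theorem 2.6.6]. So the adjoint inclusion says that $-\dot p=qA$ for some linearization $A$, and (2) is its integrated form. Multipliers with finite $\mu$ therefore satisfy the relations of Theorem 3.1 for (OCP), with $\mu\{0\}=0$. In particular, a multiplier with $\lambda>0$ and $\mu$ finite gives the normal form.

## 4. Normality in optimal control problems

We begin with the general result and then give conditions that are easier to check.

A *variation* is a function
$$w(t)=\sum_{i=1}^Na_i(t)\Delta(t,u_i(t)),$$
given together with this representation. The coefficients $a_i\ge0$ are bounded and measurable. The $u_i$ are measurable selections of $\Omega$ for which $\Delta(\cdot,u_i(\cdot))$ and $k(\cdot,u_i(\cdot))$ are integrable.

For $0<\rho<\delta'$, let $J_\rho(t,u)$ be the closed convex hull of the derivatives $f_x(t,z,u)$ at the points of differentiability with $|z-\bar x(t)|<\rho$. Given $w$, a *$\rho$-linearization* is a measurable $A$ such that $A(t)\in J_\rho(t,\bar u(t))$ outside a set of measure at most $\rho$, and $A(t)\in\bigcup_iJ_\rho(t,u_i(t))$ on that set. Every linearization is a $\rho$-linearization. Every $\rho$-linearization is bounded by the integrable function
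$$\kappa(t)=\bar k(t)+\sum_ik(t,u_i(t)).$$

Fix a continuous *weight* $\omega:(0,1]\to(0,\infty)$. The main case is $\omega\equiv1$.

**CQ\*** (initial time). There are $\sigma\in(0,1]$ and $M>0$ with the following property. For each $\varepsilon\in(0,\sigma)$ there are $\theta\in[0,\varepsilon]$, $\rho\in(0,\delta')$, a variation $w$ whose coefficients vanish on $[0,\theta]$, and a nondecreasing function $\varphi:(\theta,\varepsilon]\to(0,\infty)$, such that for every $\rho$-linearization $A$,
$$\zeta\cdot y_{A,w}(s)\le-\varphi(s)\qquad(\theta<s\le\varepsilon,\ \zeta\in\Gamma_\rho(s)),\tag{4}$$
$$\zeta\cdot y_{A,w}(s)\le-\omega(s)\qquad(\varepsilon\le s\le\sigma,\ \zeta\in\Gamma(s)),\tag{5}$$
$$|y_{A,w}(\sigma)|\le M.\tag{6}$$

**CQ$^*_n(\tau)$** (contact time $\tau>0$). For each linearization $A$ there is a variation $w$, with $\int_0^s|w|=O(\omega(s))$ as $s\downarrow0$, such that
$$\zeta\cdot y_{A,w}(s)\le0\qquad(0<s\le\tau,\ \zeta\in\Gamma(s)),$$
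with strict inequality for $s=\tau$.

**Remark 4.1.** Inequality (4) says that the variation enters the constraint set, at a rate that may deteriorate arbitrarily as $\varepsilon\to0$. Uniformity in $\varepsilon$ is required only in (5) and (6). No single velocity has to point inward. The growth restriction in CQ$_n^*(\tau)$ is void if $\omega\equiv1$ or if $w$ vanishes near $0$.

**Theorem 4.2.** *Let $(\bar x,\bar u)$ be a local minimizer for (OCP), and assume H1–H5.*

*(i) If $\mathrm{CQ}^*$ holds, there is a nondegenerate multiplier with $\int\omega\,d\mu<\infty$.*

*(ii) A nondegenerate multiplier with $\int\omega\,d\mu<\infty$ has $\lambda>0$ if $\mu=0$, or if $\mathrm{CQ}_n^*(\tau)$ holds at $\tau=\max\operatorname{supp}\mu$.*

*In particular, the normal form holds if $\mathrm{CQ}^*$ and $\mathrm{CQ}_n^*(\tau)$, for all $\tau\in I\setminus\{0\}$, hold with $\omega\equiv1$.*

To treat constraints of all orders together, we use the following structure. It is no restriction when $r=1$.

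**H6$(r)$** The state and the dynamics split into blocks, $x=(x_1,\dots,x_r)$ and $f=(f_1,\dots,f_r)$. The function $h$ depends only on $(t,x_1)$. For $j<r$, $f_j$ depends only on $(t,x_1,\dots,x_{j+1})$ and is Lipschitz in $x$ on $\bar x(t)+\delta'\mathbb B$, with a rank independent of $t$.

Let $\mathfrak B_j(\tau)$ be the convex hull of the limits of $\partial f_j/\partial x_{j+1}(t,z)$ as $(t,z)\to(\tau,\bar x(\tau))$. Put $G(\tau)=\Gamma(\tau)$ for $\tau>0$ and $G(0)=\Gamma(0+)$, and define
$$Z(\tau)=\{\zeta_1B_1\cdots B_{r-1}:\ \zeta\in G(\tau),\ B_j\in\mathfrak B_j(\tau)\}.$$
For $r=1$, $Z(\tau)=G(\tau)$. The following condition is defined for $\tau\in I^*$.

**P$_r(\tau)$** There is $\delta>0$ such that the set of times $t$ at which some $v\in\operatorname{co}V(t)$ satisfies
$$z\cdot v_r<-\delta|v|\quad\text{for all }z\in Z(\tau)\tag{7}$$
has positive measure in every interval $(\tau-\eta,\tau)$ if $\tau>0$, or in every interval $(0,\eta)$ if $\tau=0$.

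**Proposition 4.3.** *Assume H1–H5.*

*(a) If $0\notin I^*$, then $\mathrm{CQ}^*$ holds with $\omega\equiv1$.*

*(b) The same is true if there are $\delta>0$ and a variation $w$ such that*
$$\zeta\cdot\int_0^sw<-\delta\int_0^s|w|\quad\text{for all }\zeta\in\Gamma(0)\text{ and all small }s>0.\tag{8}$$

*(c) If $0\in I^*$ and H6$(r)$ and $\mathrm P_r(0)$ hold, then $\mathrm{CQ}^*$ holds with $\omega(s)=s^{r-1}$.*

*(d) If $\tau\in I\setminus\{0\}$ and H6$(r)$ and $\mathrm P_r(\tau)$ hold, then $\mathrm{CQ}_n^*(\tau)$ holds for every weight.*

Combining this with Theorem 4.2 gives the following.

**Corollary 4.4.** *Assume H1–H5, H6$(r)$, and $\mathrm P_r(\tau)$ for every $\tau\in I^*$. Then there is a multiplier with*
$$\lambda=1,\qquad\int_{(0,1]}s^{r-1}\mu(ds)<\infty.$$
*If $r=1$ or $0\notin I^*$, then $\mu$ is finite and the normal form holds.*

We turn to the converse, which is in the spirit of Robinson's stability theory [18]. For a bounded measurable matrix function $D$, let
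$$f_D(t,x,u)=f(t,x,u)+D(t)\Delta(t,u).$$
This perturbation preserves the process $(\bar x,\bar u)$ and its linearizations, and replaces $V(t)$ by $(\mathrm{Id}+D(t))V(t)$. Call the process *stably normal* if, whenever $\|D\|_{L^\infty}$ is small enough, the system $f_D$ has no multiplier with $\lambda=0$ and $0<\mu(0,1]<\infty$. This property does not involve $g$ and does not assert that any multiplier exists.

**Theorem 4.5.** *Assume H1–H5. Suppose that $h_x$ exists, is continuous and is nonzero near each point $(s,\bar x(s))$ at which $h=0$. Then the following are equivalent.*

*(i) The process is stably normal.*

*(ii) $\mathrm{CQ}_n^*(\tau)$ holds with $\omega\equiv1$ for all $\tau\in I\setminus\{0\}$, and $\mathrm P_1(0)$ holds if $0\in I^*$.*

*In that case $\mathrm{CQ}^*$ holds with $\omega\equiv1$, and the normal form holds.*

## 5. Normality in calculus of variations

Write $X=(x,\dot x,\dots,x^{(r-1)})$ and consider
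$$(\mathrm{CVP})\quad\text{Minimize }\int_0^1L(t,X(t),x^{(r)}(t))\,dt\quad\text{subject to }X(0)=X_0,\quad h(t,x(t))\le0\ \text{ on }[0,1].$$
This becomes an instance of (OCP) when $u=x^{(r)}$ is the control and the accumulated cost is an additional state. Let $\bar x$ be a $W^{r,1}$ local minimizer of finite cost.

**Theorem 5.1.** *Suppose that $L$ satisfies H1 and H2 in place of $f$ and is bounded on bounded sets, and that $h$ satisfies H5. Suppose that, for every $\tau\in I^*$,*
$$0\notin\partial^>_xh(\tau,\bar x(\tau))\qquad\text{and}\qquad\operatorname{ess\,liminf}|\bar x^{(r)}(t)|<\infty,$$
*where $t\uparrow\tau$ if $\tau>0$ and $t\downarrow0$ if $\tau=0$. Then the conclusions of Corollary 4.4 hold.*

*In particular, for $r=1$ there are $p,q,\gamma$ and a finite $\mu$ as in Theorem 3.1 such that $q(1)=0$ and, for a.e. $t$ and all $v$,*
$$\dot p(t)\in\operatorname{co}\partial_x^LL(t,\bar x(t),\dot{\bar x}(t)),\qquad L(t,\bar x(t),v)-L(t,\bar x(t),\dot{\bar x}(t))\ge q(t)\cdot(v-\dot{\bar x}(t)).$$

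## 6. Comparison with other normal forms

The main theorem of [5, Theorem 4.2] assumes H1–H5 and three further conditions.

- H2′ requires a Lipschitz rank for $f$ that is uniform in $(t,u)$ near $(0,x_0)$.
- CQ applies when $h(0,x_0)=0$. It requires a control $\hat u$ such that, for a.e. small $t$, the vectors $f(t,x_0,\hat u(t))$ and $f(t,x_0,\bar u(t))$ are uniformly bounded and their difference $d(t)$ satisfies $\zeta\cdot d(t)<-\delta$ for all hybrid subgradients $\zeta$ near $(0,x_0)$.
- CQ$_n$ requires a control $\hat u$ with $|\Delta(t,\hat u(t))|\le K_u$ and $\zeta\cdot\Delta(t,\hat u(t))<-\delta$ for $\zeta\in\Gamma(s)$, $s\in(\tau-\epsilon,\tau]$ and a.e. $t\in(\tau-\epsilon,\tau]$. Here $\tau=\max\operatorname{supp}\mu$.

We read the last inequality as holding for all such $s$, since the proof in [5] integrates it against a measure that may be singular.

When $0\in I^*$, H2′ and CQ imply P$_1(0)$, because $\Delta(t,\hat u(t))-d(t)\to0$ as $t\downarrow0$. Taking $s=\tau$ shows that CQ$_n$ implies P$_1(\tau)$. Hence Theorem 4.2 contains the main theorem of [5].

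In [5, Corollary 4.3], CQ$_n$ is imposed at all contact times with common constants. If $0\in I^*$, applying it at a contact time in $(0,\epsilon)$ gives P$_1(0)$. Thus **both CQ and H2′ can be deleted from that corollary**.

Conditions imposed only when the optimal velocity is not strictly inward, as proposed in [9], also lead to P$_1$. For example, let $h$ be $C^1$. The set on which $\frac d{dt}h(t,\bar x(t))\ge0$ has positive measure in every left neighborhood of a positive contact time. So it is enough for P$_1$ that $\operatorname{co}V(t)$ contain a bounded, uniformly inward vector at those instants.

Condition (8) is modelled on [10], but needs no convexity. Theorem 5.1 should be compared with [5, Theorem 5.1] and [11, Theorem 3.1], which concern Lipschitz minimizers with $r=1$.

**Example 6.1 (sparse inward velocities).** Let $E\subset[0,1]$ have density zero at $0$, and let both $E$ and its complement meet every interval in positive measure. Minimize $-x(1)$ subject to $\dot x=\mathbf 1_E(t)u$, $|u|\le1$, $x(0)=0$ and $x\le0$. Along $\bar x=0$, P$_1(\tau)$ holds for every $\tau\in[0,1]$. Every condition that requires an inward velocity at almost all instants of some interval fails. So does the integrated form of CQ, $\int_0^s\zeta\cdot d\le-\delta s$.

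**Example 6.2 (a corner).** Corners are known to cause difficulties for distance estimates [19]. They also affect the existence of multipliers. Let $x\in\mathbb R^2$, $x(0)=0$ and $\Omega=\{0,1\}$, and let $h(x)$ be the larger coordinate of $x$. For $a>1$ and $t\in(2^{-j-1},2^{-j}]$, let
$$\dot x=uv_j,\qquad v_j=(-a,1)\ \ (j\text{ even}),\qquad v_j=(1,-a)\ \ (j\text{ odd}).$$
Take $(\bar x,\bar u)=(0,0)$. Then $\Gamma(s)$ is the segment joining $(1,0)$ and $(0,1)$, and P$_1(\tau)$ fails for every $\tau$.

*Case $a>2$.* The control $u\equiv1$ gives $y(2^{-j})=2^{-j}(2v_j+v_{j+1})/3$. By linear interpolation, both coordinates of $y(s)$ are at most $-(a-2)s/3$. Thus (8) and all the conditions CQ$^*_n(\tau)$ hold with $\omega\equiv1$. The normal form holds for every Lipschitz cost for which $\bar x$ is a local minimizer.

*Case $1<a<2$.* Put $\pi_j=a^j(1,a)$ for even $j$ and $\pi_j=a^j(a,1)$ for odd $j$. Then $\pi_j\cdot v_j=0$, and $\pi_{j+1}\ge\pi_j$ coordinatewise. For an admissible $x$,
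$$0\ge\pi_j\cdot x(2^{-j})=\pi_j\cdot x(2^{-j-1})\ge\pi_{j+1}\cdot x(2^{-j-1}).$$
This nonpositive, nonincreasing sequence is $O((a/2)^j)$, so it vanishes. Hence $\bar x$ is the only admissible trajectory, and it minimizes $g(x)=(1,1)\cdot x$.

For a multiplier with finite $\mu$, (3) gives $q(0+)\cdot(v_0+v_1)\le0$. By (2), this reads
$$(a-1)\big(2\lambda+\mu(0,1]\big)\le0.$$
So there is no nondegenerate multiplier with finite $\mu$. For $f_D$, the right side becomes $2|v_0|\,\|D\|_{L^\infty}|q(0+)|$, and the conclusion persists for small $D$. The process is thus stably normal, but the normal form fails. Therefore Theorem 4.5 needs its smoothness assumption.

In this case (5) and (6) can still be satisfied with $\omega\equiv1$ and $\sigma=1$: use two consecutive intervals inside $(0,\varepsilon)$ to produce the displacement $(v_0+v_1)/(a-1)$. Hence (4) cannot be omitted from CQ\*.

**Example 6.3 (the weight is optimal).** Let $\nu\ge0$ be any measure on $(0,1]$ with $\int s^{r-1}d\nu<\infty$, and put
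$$c_\nu(t)=\int_{[t,1]}\frac{(s-t)^{r-1}}{(r-1)!}\,\nu(ds).$$
Minimize $-\int_0^1c_\nu u\,dt$ subject to $x^{(r)}=u$, $|u|\le1$ and $x\le0$, with zero initial data. The cost equals $-\int x\,d\nu\ge0$, so $\bar x=0$ is optimal. Since $c_\nu$ is bounded, Corollary 4.4 applies, with the cost variable in the last block.

For $\lambda=1$, (2) and (3) give $c_\mu=c_\nu$ a.e., and hence $\mu=\nu$. Thus every measure with a finite moment of order $r-1$ occurs as the only possible one.

## 7. Proof of Theorem 4.2

As in [4], we restrict the controls on $[0,\varepsilon]$ so that the state constraint holds there automatically. In [4] all switchings between two controls are allowed. Under CQ\* these may violate the constraint, so we construct a one-parameter family of feasible controls instead.

**Lemma 7.1.** *Let $\varepsilon,\theta,\rho,w,\varphi$ be as in $\mathrm{CQ}^*$, and let $\eta>0$. Let $Y$ be the bounded set of points $y_{A,w}(\varepsilon)$, where $A$ is a $\rho$-linearization. There are $\alpha_0,C>0$ and processes $(x^\alpha,u^\alpha)$ on $[0,\varepsilon]$, for $0\le\alpha\le\alpha_0$, that start at $x_0$, satisfy the state constraint, and obey $\|x^\alpha-\bar x\|_{W^{1,1}}\le C\alpha$ and*
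$$\operatorname{dist}\Big(\frac{x^\alpha(\varepsilon)-x^\beta(\varepsilon)}{\alpha-\beta},\,Y\Big)\le\eta+C\beta\qquad(0\le\beta<\alpha\le\alpha_0).\tag{9}$$

*Proof.* If $\theta=\varepsilon$, take $x^\alpha=\bar x$. Otherwise, put
$$\Delta_i=\Delta(\cdot,u_i(\cdot)),\qquad b=\sum_i a_i|\Delta_i|,\qquad\Lambda'=\exp\|\kappa\|_{L^1},\qquad a^*=1+\sup_t\sum_ia_i(t).$$
Partition $(\theta,\varepsilon]$ into countably many cells $T=(t',t'']$, with $t'>\theta$, that accumulate only at $\theta$ and satisfy
$$2\Lambda'\int_Tb\le\min\{\eta,\varphi(t')/K_h\}.\tag{10}$$
This is possible because $\varphi$ is bounded away from zero on compact subsets of $(\theta,\varepsilon]$.

*The controls.* Let $\Psi=(1,\kappa,\Delta_1,\dots,\Delta_N,|\Delta_1|,\dots,|\Delta_N|)$. By Lyapunov's theorem, each cell $T$ contains disjoint sets $T_i$ with $\int_{T_i}\Psi=\int_Ta_i\Psi/a^*$. Bisect each $T_i$ repeatedly with the same theorem, and take increasing unions. This gives a nested family of subsets of $T_i$ that realizes every fraction in $[0,1]$ of $\int_{T_i}\Psi$.

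Collecting the cells, we obtain sets $E_i^\alpha$ for $0\le\alpha\le1/a^*$. They are disjoint in $i$, increasing in $\alpha$, empty for $\alpha=0$, and satisfy
$$\int_{E_i^\alpha\cap T}\Psi=\alpha\int_Ta_i\Psi\quad\text{for every cell }T.\tag{11}$$
Let $u^\alpha=u_i$ on $E_i^\alpha$ and $u^\alpha=\bar u$ elsewhere. Put $w^\alpha=\Delta(\cdot,u^\alpha(\cdot))$.

For $\beta<\alpha$, consider
$$R(t)=\int_0^t\big(w^\alpha-w^\beta-(\alpha-\beta)w\big).$$
By (11), $R$ vanishes at the endpoints of the cells, and $|R|\le2(\alpha-\beta)\int_Tb$ on the cell $T$. The function $z=y_{A,\dot R}$ solves $z(s)=R(s)+\int_0^sAz$. Gronwall's inequality, (10) and the monotonicity of $\varphi$ therefore give, whenever $|A|\le\kappa$,
$$|y_{A,w^\alpha-w^\beta}(s)-(\alpha-\beta)y_{A,w}(s)|\le(\alpha-\beta)\min\{\eta,\varphi(s)/K_h\}\qquad(\theta<s\le\varepsilon).\tag{12}$$

*The trajectories.* Choose $\alpha_0$ with $\alpha_0a^*\le\min\{1,\rho\}$ and $\alpha_0\Lambda'\|b\|_{L^1}<\rho$. Since $\|w^\alpha\|_{L^1}\le\alpha\|b\|_{L^1}$, the trajectory $x^\alpha$ of $u^\alpha$ exists on $[0,\varepsilon]$ and satisfies
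$$|x^\alpha-\bar x|\le\alpha\Lambda'\|b\|_{L^1}<\rho.$$
The $W^{1,1}$ estimate follows from the differential equation.

The mean value theorem [15, Proposition 2.6.5] and a measurable selection give
$$\tfrac d{dt}(x^\alpha-x^\beta)=A(x^\alpha-x^\beta)+w^\alpha-w^\beta+e,\qquad A(t)\in J_\rho(t,u^\alpha(t)),\tag{13}$$
where
$$e=f(t,x^\beta,u^\alpha)-f(t,x^\beta,u^\beta)-(w^\alpha-w^\beta).$$
The set where $u^\alpha\ne\bar u$ has measure at most $\alpha a^*\le\rho$. So $A$, continued by a linearization on $(\varepsilon,1]$, is a $\rho$-linearization.

The function $e$ vanishes outside $\bigcup_i(E_i^\alpha\setminus E_i^\beta)$, and $|e|\le2\kappa|x^\beta-\bar x|$. By (11), $\|e\|_{L^1}$ is at most a constant times $\beta(\alpha-\beta)$. Together with (12) and (13), this proves (9).

*Feasibility.* On $[0,\theta]$ we have $x^\alpha=\bar x$. Let $\theta<s\le\varepsilon$, and take $\beta=0$ in (13), so that $e=0$. By (4) and (12),
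$$\zeta\cdot(x^\alpha(s)-\bar x(s))\le-\alpha\varphi(s)+\alpha\varphi(s)=0\qquad(\zeta\in\Gamma_\rho(s)).\tag{14}$$
Suppose that $h(s,x^\alpha(s))>0$. On the segment from $\bar x(s)$ to $x^\alpha(s)$, let $z_0$ be the last point at which $h(s,\cdot)\le0$. Apply Lebourg's theorem [15, Theorem 2.3.7] on $[z_0,x^\alpha(s)]$. It gives a point $z$ of that segment with $h(s,z)>0$, and a Clarke subgradient $\zeta$ of $h(s,\cdot)$ at $z$ with $\zeta\cdot(x^\alpha(s)-\bar x(s))>0$.

Since $h(s,\cdot)>0$ near $z$, the gradient formula [15, Theorem 2.5.1] gives $\zeta\in\partial_x^>h(s,z)\subset\Gamma_\rho(s)$. This contradicts (14). $\square$

**Lemma 7.2.** *Let $\sigma\in(0,1]$, $\varepsilon_j\to0$ and $\|D_j\|_{L^\infty}\to0$. Let $(\lambda_j,\mu_j,\gamma_j,A_j,q_j)$ satisfy Definition 3.2 for $f_{D_j}$, except that (3) is required only on $[\varepsilon_j,1]$. Suppose that*
$$\lambda_j+\mu_j(\sigma,1]=1,\qquad\sup_j\int\omega\,d\mu_j<\infty.$$
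*Then $f$ has a nondegenerate multiplier with $\int\omega\,d\mu<\infty$, in which $\lambda$ is a cluster point of $(\lambda_j)$.*

*Proof.* Let $\nu_j$ be the image of $\mu_j$ under $s\mapsto(s,\gamma_j(s))$. These are measures on the locally compact space $\{(s,\zeta):s>0,\ \zeta\in\Gamma(s)\}$, and they are uniformly bounded on compact sets. Along a subsequence, $\nu_j\to\nu$ vaguely, $\lambda_j\to\lambda$, $q_j(1)\to q(1)\in-\lambda\partial^Lg(\bar x(1))$, and $A_j\to A$ weakly in $L^1$. Since $J(t)$ is closed and convex, $A$ is a linearization. Also, $\Phi_{A_j}\to\Phi_A$ uniformly.

Let $\mu$ be the first marginal of $\nu$, and let $\gamma(s)$ be the conditional mean of $\zeta$ given $s$. By convexity, $\gamma(s)\in\Gamma(s)$ $\mu$-a.e. Define $q$ by (2). Then $q_j(t)\to q(t)$ at every $t\in(0,1)$ that is not an atom of $\mu$, so (3) passes to the limit.

Finally, vague convergence gives $\int\omega\,d\mu\le\liminf\int\omega\,d\mu_j$. Since the part of the space where $s\ge\sigma$ is compact, it also gives $\lambda+\mu[\sigma,1]\ge1$. $\square$

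We now prove the theorem.

**Step 1: an auxiliary problem.** Fix $\varepsilon\in(0,\sigma)$ and the corresponding objects in CQ\*. Choose $\eta>0$ with
$$2\eta\Lambda\le1,\qquad4\eta\Lambda K_h\le\min_{[\varepsilon,\sigma]}\omega.\tag{15}$$
Apply Lemma 7.1. By (9), the map $\alpha\mapsto x^\alpha(\varepsilon)$ is Lipschitz, so the set
$$\Sigma=\{(x^\alpha(\varepsilon),\alpha):0\le\alpha\le\alpha_0\}$$
is compact.

Consider the problem on $[\varepsilon,1]$ with the same cost, dynamics and state constraint, an additional state $\alpha$ with $\dot\alpha=0$, and the initial condition $(x(\varepsilon),\alpha(\varepsilon))\in\Sigma$. Each of its admissible processes extends, by means of $(x^\alpha,u^\alpha)$, to an admissible process for (OCP). By the $W^{1,1}$ estimate in Lemma 7.1, $(\bar x,0,\bar u)$ is a local minimizer of the auxiliary problem.

Apply Theorem 3.1. The costate of $\alpha$ is constant and vanishes at $t=1$, so it is zero. Extend $\mu$ by zero, $A$ by a linearization, and $q$ by (2), to $(0,\varepsilon)$. We obtain $(\lambda,\mu,\gamma,A,q)$ as in Definition 3.2, with (3) valid on $[\varepsilon,1]$, and
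$$(q(\varepsilon),0)\in N^L_\Sigma(\bar x(\varepsilon),0).$$
Moreover $(\lambda,\mu)\ne0$, because otherwise $p$ would vanish too.

**Step 2: the transversality condition.** Take proximal normals $(p_j,\pi_j)\to(q(\varepsilon),0)$ to $\Sigma$ at points $(x^{\beta_j}(\varepsilon),\beta_j)$, with $\beta_j\to0$. Test the proximal inequality at $(x^\alpha(\varepsilon),\alpha)$, divide by $\alpha-\beta_j$, and let $\alpha\downarrow\beta_j$ along a suitable sequence. By (9), we obtain $d_j$ with
$$p_j\cdot d_j+\pi_j\le0,\qquad\operatorname{dist}(d_j,Y)\le\eta+C\beta_j.$$
A cluster point $d$ of $(d_j)$ satisfies $q(\varepsilon)\cdot d\le0$ and $\operatorname{dist}(d,Y)\le\eta$. Hence some $\rho$-linearization $A'$ satisfies
$$q(\varepsilon)\cdot y_{A',w}(\varepsilon)\le2\eta|q(\varepsilon)|.\tag{16}$$
Redefine $A'$ to equal $A$ on $(\varepsilon,1]$. It remains a $\rho$-linearization, so $y=y_{A',w}$ satisfies (5), (6) and (16).

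**Step 3: a bound independent of $\varepsilon$.** Put
$$q_\sigma=q(1)\Phi_A(1,\sigma)-\int_{(\sigma,1]}\gamma(s)\Phi_A(s,\sigma)\,\mu(ds).$$
Formula (2) and Fubini's theorem give
$$-\int_{[\varepsilon,\sigma]}\gamma\cdot y\,d\mu=q(\varepsilon)\cdot y(\varepsilon)+\int_\varepsilon^\sigma q\cdot w\,dt-q_\sigma\cdot y(\sigma).$$
By (3), $q\cdot w\le0$ a.e. on $[\varepsilon,\sigma]$. Therefore
$$\int_{[\varepsilon,\sigma]}\omega\,d\mu\le2\eta|q(\varepsilon)|+M|q_\sigma|.$$
We also have $|q(\varepsilon)|\le\Lambda(|q_\sigma|+K_h\mu[\varepsilon,\sigma])$. Using (15) to absorb the last term, we get
$$\int_{[\varepsilon,\sigma]}\omega\,d\mu\le2(M+1)|q_\sigma|\le2(M+1)\Lambda\big(\lambda K_g+K_h\mu(\sigma,1]\big).$$
Since $(\lambda,\mu)\ne0$, it follows that $\lambda+\mu(\sigma,1]>0$. Normalize this sum to $1$. Then $\int\omega\,d\mu$ is bounded independently of $\varepsilon$. Letting $\varepsilon\to0$ and applying Lemma 7.2 with $D_j=0$ proves (i).

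**Step 4: normality.** We combine the use of the last point of the support, from [5], with the duality argument of [6–8]. Consider a nondegenerate multiplier with $\int\omega\,d\mu<\infty$ and $\lambda=0$. Then $q(1)=0$ and $\mu\neq0$, so $\tau=\max\operatorname{supp}\mu$ lies in $I\setminus\{0\}$.

Let $w$ be given by CQ$_n^*(\tau)$ for the linearization $A$ of this multiplier. The growth condition on $w$ justifies Fubini's theorem, and (2) and (3) give
$$0\ge\int_0^1q\cdot w\,dt=-\int_{(0,\tau]}\gamma\cdot y_{A,w}\,d\mu.$$
We have $\gamma\cdot y_{A,w}\le0$ $\mu$-a.e. Since $\Gamma$ has a compact graph, the inequality is strict $\mu$-a.e. on some interval $(\tau-\eta,\tau]$. This interval has positive $\mu$-measure, so the right side is positive. This contradiction proves (ii). $\square$

## 8. Proofs of Proposition 4.3 and Theorem 5.1

Under H6$(r)$, the elements of $V(t)$ have the form $(0,\dots,0,v_r)$, and those of $\Gamma_\rho(s)$ have the form $(\zeta_1,0,\dots,0)$.

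**Lemma 8.1.** *Assume H6$(r)$. Let $\tau\in I^*$ and $\delta>0$, and put $c=\delta/(2(r-1)!)$. There is $\eta\in(0,\delta')$ such that*
$$\zeta\,\Phi_A(s,t)v\le-c(s-t)^{r-1}|v|\tag{17}$$
*whenever:*

- *$t\le s$ lie in $[0,1]$, within $\eta$ of $\tau$;*
- *$A(l)\in\bigcup_{u\in\Omega(l)}J_\eta(l,u)$ for a.e. $l\in[t,s]$, and $\int_t^s|A|\le\eta$;*
- *$\zeta=(\zeta_1,0,\dots,0)$ lies within $\eta$ of $G(\tau)$;*
- *$v=(0,\dots,0,v_r)$ satisfies $z\cdot v_r\le-\delta|v|$ for all $z\in Z(\tau)$.*

*Proof.* Put $y(l)=\Phi_A(l,t)v$. Then $|y(l)-v|\le(e^\eta-1)|v|$ on $[t,s]$. This already proves the lemma for $r=1$.

For $j<r$, the blocks $A_{ji}$ are uniformly bounded and vanish when $i>j+1$. Hence $Y_j=(y_1,\dots,y_j)$ satisfies $Y_j(t)=0$ and $|\dot Y_j|\le C|Y_{j+1}|$. Downward induction gives $|Y_j(l)|\le C(l-t)^{r-j}|v|$, with constants independent of $\eta\le1$. Thus
$$y_j(l)=\int_t^lA_{j,j+1}y_{j+1}+O\big((l-t)^{r-j+1}|v|\big).$$
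Substituting these relations into one another, we obtain
$$y_1(s)=\int_{t<l_{r-1}<\dots<l_1<s}A_{12}(l_1)\cdots A_{r-1,r}(l_{r-1})v_r\,dl+O\big(\eta(s-t)^{r-1}|v|\big).$$
As $\eta\to0$, the distance from $A_{j,j+1}(l)$ to $\mathfrak B_j(\tau)$ tends to zero uniformly. The product of $\zeta_1$ with the integrand is therefore at most $(-\delta+o(1))|v|$. The domain of integration has volume $(s-t)^{r-1}/(r-1)!$, and (17) follows. $\square$

We also need a selection fact. Suppose that the times described in (7) have positive measure in an open interval. Carathéodory's theorem and a measurable selection represent a suitable $v(t)$ as a convex combination of $n+1$ vectors $\Delta(t,u_i(t))$. Restrict to a set $E$ of positive measure, relatively compact in the interval, on which these vectors and the $k(t,u_i(t))$ are bounded. Outside $E$, put $u_i=\bar u$ and $a_i=0$. After scaling, we have a variation $w$ that is nonzero on $E$ and satisfies
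$$\|w\|_{L^1}=1,\qquad z\cdot w_r(t)\le-\delta|w(t)|\quad(z\in Z(\tau)).\tag{18}$$

**Proof of Proposition 4.3.**

(a) Choose $\sigma$ with $I\cap(0,\sigma]=\emptyset$. Take $w=0$ and $\theta=\varepsilon$.

(b) By (a), we may assume that $\Gamma(0)\ne\emptyset$. Then (8) forces $\int_0^s|w|>0$ for $s>0$. Choose $\eta>0$ with $\eta+K_h(e^\eta-1)\le\delta/2$. Choose $\sigma$ such that (8) holds on $(0,\sigma]$, $\int_0^\sigma\bar k\le\eta/2$, and $\Gamma(s)$ lies in the open $\eta$-neighborhood of $\Gamma(0)$ for $s\le\sigma$.

Given $\varepsilon\in(0,\sigma)$, put
$$w_\varepsilon=\frac{w\,\mathbf 1_{(0,\varepsilon]}}{\int_0^\varepsilon|w|},\qquad W(s)=\int_0^s|w_\varepsilon|.$$
For small $\rho$, (1) puts $\Gamma_\rho(s)$ in the same neighborhood. The integrability of $\kappa$ also gives $\int_0^\sigma|A|\le\eta$ for every $\rho$-linearization. Then $|y_{A,w_\varepsilon}(s)-\int_0^sw_\varepsilon|\le(e^\eta-1)W(s)$, and hence
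$$\zeta\cdot y_{A,w_\varepsilon}(s)\le-\tfrac\delta2W(s)\qquad(0<s\le\sigma,\ \zeta\in\Gamma_\rho(s)).$$
Since $W=1$ on $[\varepsilon,\sigma]$, the variation $2w_\varepsilon/\delta$ satisfies CQ\* with $\theta=0$, $\varphi=W$ and $M=2e^\eta/\delta$.

(c) Take $\eta$ and $c$ from Lemma 8.1, with $\tau=0$. Choose $\sigma<\min\{\eta,1\}$ such that $\int_0^\sigma\bar k\le\eta/2$ and $\Gamma(s)$ lies in the open $\eta$-neighborhood of $\Gamma(0+)$ for $0<s\le\sigma$.

Given $\varepsilon\in(0,\sigma)$, take $w$ as in (18) with $E$ relatively compact in $(0,\varepsilon/2)$. Let $\theta=\operatorname{ess\,inf}E>0$, and discard the null set $E\cap[0,\theta]$. For small $\rho\le\eta$, (1) puts $\Gamma_\rho(s)$ in the same neighborhood for $s\in[\theta,\sigma]$, and every $\rho$-linearization satisfies $\int_0^\sigma|A|\le\eta$. Integrating (17) gives
$$\zeta\cdot y_{A,w}(s)\le-c\int_\theta^s(s-t)^{r-1}|w(t)|\,dt\qquad(\theta<s\le\sigma,\ \zeta\in\Gamma_\rho(s)).$$
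The integral is positive and nondecreasing in $s$. For $s\ge\varepsilon$ it is at least $(s/2)^{r-1}$. Also $|y_{A,w}(\sigma)|\le e^\eta$. Thus $2^{r-1}w/c$ satisfies CQ\* with $\omega(s)=s^{r-1}$ and $M=2^{r-1}e^\eta/c$.

(d) Take $\eta$ from Lemma 8.1. Choose $t_1\in(0,\tau)$ within $\eta$ of $\tau$, such that $\int_{t_1}^\tau\bar k\le\eta$ and $\Gamma(s)\subset\Gamma(\tau)+\eta\mathbb B$ on $[t_1,\tau]$. Take $w$ as in (18) with $E\subset(t_1,\tau)$. This variation vanishes near $0$. Integrating (17) shows that it satisfies CQ$_n^*(\tau)$ for every linearization. $\square$

**Proof of Theorem 5.1.** Take $x,\dot x,\dots,x^{(r-2)}$ as the first $r-1$ blocks. Let the last block consist of $x^{(r-1)}$ and the accumulated cost. Then H1–H5 and H6$(r)$ hold.

Let $\tau\in I^*$. By separation, there is $d$ with $\zeta\cdot d\le-1$ for all $\zeta\in\partial_x^>h(\tau,\bar x(\tau))$. The control value $\bar x^{(r)}(t)+d$ gives $v(t)\in V(t)$ with last block
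$$\big(d,\ L(t,\bar X(t),\bar x^{(r)}(t)+d)-L(t,\bar X(t),\bar x^{(r)}(t))\big).$$
Hence $z\cdot v_r(t)\le-1$ for all $z\in Z(\tau)$. By hypothesis, $|v(t)|$ is bounded by a fixed constant on a set that has positive measure in every relevant one-sided neighborhood of $\tau$. So P$_r(\tau)$ holds, and Corollary 4.4 applies.

The costate of the cost variable is identically $-1$. For $r=1$, the stated relations are then the transversality, adjoint and maximization conditions. $\square$

## 9. Proof of Theorem 4.5

Here $I=\{s:h(s,\bar x(s))=0\}$. On $I$ we have $\Gamma(s)=\{\bar\gamma(s)\}$, where $\bar\gamma(s)=h_x(s,\bar x(s))$ is continuous and nonzero. The last assertion of the theorem follows from (ii), Proposition 4.3 and Theorem 4.2. We prove the equivalence.

**Step 1: (ii) implies (i).** Suppose that $\|D_j\|_{L^\infty}\to0$ and that $f_{D_j}$ has a multiplier with $\lambda_j=0$ and $0<\mu_j(0,1]<\infty$. We claim that there are $\sigma\in(0,1)$ and $C$ such that
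$$\mu_j(0,\sigma]\le C\mu_j(\sigma,1]\quad\text{for large }j.\tag{19}$$
This is clear if $0\notin I^*$. Otherwise, take $\sigma$ and $c$ from the proof of Proposition 4.3(c), with $r=1$.

For each $j$, there are arbitrarily small $t>0$ at which (3) holds for $f_{D_j}$ and some $v\in\operatorname{co}V(t)$ satisfies (7). At such a time, (2) and (17) give
$$0\ge\frac{q_j(t)(\mathrm{Id}+D_j(t))v}{|v|}\ge c\,\mu_j[t,\sigma]-K_h\Lambda\,\mu_j(\sigma,1]-K_h\Lambda\|D_j\|_{L^\infty}\,\mu_j[t,1].$$
Once $K_h\Lambda\|D_j\|_{L^\infty}\le c/2$, letting $t\downarrow0$ proves (19).

We may therefore normalize $\mu_j(\sigma,1]=1$. Lemma 7.2 gives a nondegenerate multiplier for $f$ with $\lambda=0$ and $\mu$ finite. This contradicts Theorem 4.2(ii).

**Step 2: (i) implies P$_1(0)$ when $0\in I^*$.** Suppose that P$_1(0)$ fails, and fix $0<\delta<|\bar\gamma(0)|$. Let $K(t)$ be the closed convex cone generated by $V(t)$. This is a measurable multifunction. There is $\eta>0$ such that
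$$\bar\gamma(0)\cdot v\ge-\delta|v|\qquad(v\in K(t),\ \text{a.e. }t\in(0,\eta)).$$
Write $-\bar\gamma(0)=\pi(t)+\xi(t)$, where $\pi(t)$ and $\xi(t)$ are the projections of $-\bar\gamma(0)$ on $K(t)$ and on its polar cone. Both are measurable. For a.e. $t\in(0,\eta)$, we have $|\pi|^2=-\bar\gamma(0)\cdot\pi\le\delta|\pi|$, so $|\xi(t)+\bar\gamma(0)|\le\delta$.

Take any linearization $A$. Let $\lambda=0$, and let $\mu$ be the unit mass at a point $s\in I\cap(0,\eta)$. Then (2) gives $q(t)=-\bar\gamma(s)\Phi_A(s,t)$ for $t\le s$, and $q(t)=0$ for $t>s$. If $s$ is small enough, $|q(t)+\bar\gamma(0)|\le\delta$ on $(0,s]$. Define
$$D(t)=\frac{q(t)^{\mathsf T}(\xi(t)-q(t))}{|q(t)|^2}\quad\text{on }(0,s],\qquad D(t)=0\quad\text{elsewhere}.$$
Then $q(\mathrm{Id}+D)=\xi$ on $(0,s]$, so (3) holds for $f_D$. Moreover,
$$\|D\|_{L^\infty}\le\frac{2\delta}{|\bar\gamma(0)|-\delta}.$$
Since $\delta$ can be arbitrarily small, this contradicts (i).

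**Step 3: (i) implies CQ$^*_n(\tau)$.** Fix $\tau\in I\setminus\{0\}$ and a linearization $A$. By Step 2 and the proof of Proposition 4.3(a), (c), there are $\sigma\in(0,1)$, a constant $C$, and variations $w_\varepsilon$ for $0<\varepsilon<\sigma$, such that $\|w_\varepsilon\|_{L^1}\le C$ and
$$\bar\gamma\cdot y_{A,w_\varepsilon}\le0\ \text{ on }I\cap(0,\varepsilon],\qquad\bar\gamma\cdot y_{A,w_\varepsilon}\le-1\ \text{ on }I\cap[\varepsilon,\sigma].$$
For $\varepsilon<\min\{\sigma,\tau\}$, put $I_\varepsilon=I\cap[\varepsilon,1]$. Let $\mathcal W_\varepsilon$ be the convex cone of variations $\alpha w_\varepsilon+w'$, where $\alpha\ge0$ and $w'$ is a variation vanishing on $[0,\varepsilon]$. If some $w\in\mathcal W_\varepsilon$ satisfies $\bar\gamma\cdot y_{A,w}<0$ on $I_\varepsilon$, then $w$ has the properties required in CQ$_n^*(\tau)$.

Suppose that this happens for no $\varepsilon$. In $C(I_\varepsilon)$, separate the convex cone $\{\bar\gamma\cdot y_{A,w}:w\in\mathcal W_\varepsilon\}$ from the open cone of strictly negative functions. This gives a probability measure $\mu_\varepsilon$ on $I_\varepsilon$ with
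$$\int\bar\gamma\cdot y_{A,w}\,d\mu_\varepsilon\ge0\qquad(w\in\mathcal W_\varepsilon).$$
The choice $w=w_\varepsilon$ yields $\mu_\varepsilon[\varepsilon,\sigma]\le K_h\Lambda C\,\mu_\varepsilon(\sigma,1]$.

Define $q_\varepsilon$ by (2), with $\lambda=0$ and $\gamma=\bar\gamma$. The choice $w=w'$ and Fubini's theorem yield $\int q_\varepsilon\cdot w'\,dt\le0$ for every variation $w'$ vanishing on $[0,\varepsilon]$. If (3) failed on a subset of $[\varepsilon,1]$ of positive measure, a measurable selection, restricted as in Section 8, would give such a variation with positive integral. So (3) holds on $[\varepsilon,1]$.

Rescale so that $\mu_\varepsilon(\sigma,1]=1$, and let $\varepsilon\to0$. Lemma 7.2 gives a multiplier for $f$ with $\lambda=0$ and $0<\mu(0,1]<\infty$. This contradicts (i) with $D=0$. $\square$
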